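\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Critical points by one change of variables]{Counting critical points of random smooth functions by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
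\keywords{Critical points, Chern--Lashof formula, Kac--Rice formula, spherical harmonics, random trigonometric polynomials}

\begin{abstract}
We give a short proof of Nicolaescu's Chern--Lashof type formula for the mean number of critical points of a Gaussian function in an ample, finite dimensional space of smooth functions on a closed manifold. The proof is one Euclidean change of variables, whose Jacobian is read off a block triangular matrix. We then reprove the principal applications. For $L^2$-Gaussian polynomials on a fixed product of round spheres, the mean is asymptotic to a constant times the dimension of the space of polynomials when all the degrees tend to infinity, at arbitrary rates. This corrects an exponent in the original paper. On the circle we recover the linear asymptotics of the variance, with its exact constant, and show that the constant is at least $92/525$.
\end{abstract}

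\maketitle
\tableofcontents

\section*{Introduction}

Let $(M,g)$ be a closed Riemannian manifold of dimension $m\geq 1$, and let $\V\subset C^\infty(M)$ be a space of finite dimension $N$ with an arbitrary inner product. Write $\mu(v)$ for the number of critical points of $v\in\V$, and $\mu(M,\V)$ for its average over the unit sphere $S(\V)$. Since $\mu(cv)=\mu(v)$ for $c\neq0$, this is also the mean of $\mu$ under the standard Gaussian measure. We assume that $\V$ is \emph{ample}, which means that every map
\[
\cA_x:\V\to T_x^*M,\qquad v\mapsto dv(x),
\]
is onto. Its kernel is denoted by $\K_x$. The main result of Nicolaescu's paper \cite[Thm.~1.1, Cor.~1.3]{N1} is the identity
\begin{equation*}
\int_{S(\V)}\mu(v)\,dS(v)=\int_M\frac{1}{J(\cA_x)}\left(\int_{S(\K_x)}|\det\Hess_xv|\,dS(v)\right)dV_g(x),
\tag{$\boldsymbol{\mu}$}\label{tag:mu}
\end{equation*}
together with a version in terms of a shape operator. Here $J$ stands for the Jacobian. We prove both versions, in full generality, in Theorem \ref{th:main}.

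The proofs in \cite{N1,N2} put a metric on the incidence manifold $\{(x,v):v\in S(\K_x)\}$ and compute the Jacobians of its two projections. They then apply the area and coarea formulas, and pass from the shape operator to the Hessian through a second metric on $M$. The related proofs in \cite[Thm.~4.2]{BSZ} and \cite[App.~C]{Le} also rest on the coarea formula. One can instead deduce (\ref{tag:mu}) from the much more general Kac--Rice formula. Its proof in \cite{AAL} treats almost every level first and reaches a prescribed level by truncation and continuity, with a separate lemma for degenerate zeros.

None of these steps is needed here. We parametrize the kernels $\K_x$ isometrically and obtain a map from an open subset of $\R^N$ to $\V$. Differentiating the equations of the kernels gives its Jacobian at once. The map is classical: it is the cone over the Gauss map whose fibers are counted by Chern and Lashof \cite{CL}, and orthonormal coordinates on normal spaces are used by Weyl \cite{We}. The saving comes from working in flat coordinates with \emph{arbitrary} equations for the kernels, so that no connection or curvature enters the computation. Three choices of equations in one lemma give the Hessian formula, the shape operator formula and the second moment formula used below.

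The first application concerns the space $\V_\nu(\ell)$ of polynomials of degree at most $\nu$ on the round sphere $S^\ell$, with the $L^2$ inner product. For fixed $m_1,\dotsc,m_L\geq1$ and $\V=\V_{\nu_1}(m_1)\otimes\dotsb\otimes\V_{\nu_L}(m_L)$, Theorem \ref{th:prod} gives
\begin{equation*}
\mu(S^{m_1}\times\dotsb\times S^{m_L},\V)\sim K\dim\V\quad\text{as }\min_j\nu_j\to\infty,
\tag{$\boldsymbol{A}$}\label{tag:A}
\end{equation*}
with an explicit $K>0$. Spheres, tori and products of two spheres require separate computations with explicit bases in \cite{N1}. The later paper \cite{N2} uses H\"ormander's estimates for the spectral function to treat a single eigenvalue cutoff on any closed connected manifold. We use only two derivatives of the covariance kernel of each factor. That these suffice on one sphere is well known, see \cite{CS}; rescaling each factor separately takes care of products.

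One assertion of \cite{N1} cannot be reproved, because it is false. For two spheres of dimensions at least $2$ and $\nu_1\sim\nu_2^r$, $r>1$, its Theorem 4.4 has a power of $\dim\V$ smaller than $1$, contrary to (\ref{tag:A}). Remark \ref{rem:error} locates the slip.

The second application is \cite[Thm.~6.1]{N1}. If $Z_\nu$ counts the critical points of a trigonometric polynomial of degree $\nu$ with independent standard Gaussian coefficients, then Theorem \ref{th:var} gives
\begin{equation*}
\var(Z_\nu)\sim\delta_\infty\nu,\qquad\delta_\infty\geq\frac{92}{525},
\tag{$\boldsymbol{V}$}
\end{equation*}
with the same integral formula for $\delta_\infty$ as in \cite{N1}. We do not check the numerical value $0.35$ reported there. The original proof follows Granville and Wigman \cite{GW} and tracks rates of convergence in three ranges. The closest argument to ours is that of Gass \cite{Ga}, which also covers nonstationary processes. As he does, we dominate the two-point function and use a difference quotient near the diagonal. We need neither the nondegeneracy of a $4\times4$ covariance matrix nor a perturbation lemma for its density.

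Positivity of such constants is usually obtained from the Wiener chaos expansion of the number of zeros \cite{AL,LR}, and \cite{Ga} quotes it. We get it by differentiating the mean with respect to the variances of the coefficients. This is the classical Cram\'er--Rao argument; Marinucci and Stecconi \cite{MS} use the same device to compute second chaos projections. The resulting bound is the second chaos bound of \cite[Cor.~4.8]{AL}, obtained without the expansion.

\section*{Notations}

\begin{enumerate}
\item For a Euclidean space $\W$, we write $S(\W)$ for its unit sphere, $dS$ for the area measure on that sphere, and $\E_{\W}$ for the mean under the standard Gaussian measure on $\W$. The area of $S^n$ is $\sigma_n$.

\item The Jacobian of a linear surjection $A$ between Euclidean spaces is $J(A)=\det(AA^\dag)^{1/2}$. It is denoted by $J(A^\dag)$ in \cite{N1}. Note that $\E_{\ker A}$ is the Gaussian mean conditioned on $Av=0$.

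\item We use the change of variables formula with multiplicities \cite[Thm.~3.2.5]{Fe}. If $\Omega\subset\R^N$ is open, $\Phi:\Omega\to\R^N$ is $C^1$ and $\psi\geq0$ is Borel, then
\begin{equation*}
\int_{\R^N}\sum_{z\in\Phi^{-1}(v)}\psi(z)\,dv=\int_\Omega\psi(z)\,|\det D\Phi(z)|\,dz.
\tag{$CV$}\label{tag:cv}
\end{equation*}
\end{enumerate}

\section{The integral formula}

We begin with a statement about linear equations depending on a parameter.

\begin{lemma}\label{lem:key}
Let $\V$ be a Euclidean space of dimension $N>m$, let $U\subset\R^m$ be open, and let $A_x:\V\to\R^m$ be linear surjections depending smoothly on $x\in U$. Denote by $H_x(v)$ the derivative at $x$ of $y\mapsto A_yv$. For a Borel set $B\subset U$ put $n_B(v)=\#\{x\in B:A_xv=0\}$. Then
\begin{align}
\E_{\V}\,n_B&=\int_B\frac{\E_{\ker A_x}|\det H_x|}{(2\pi)^{m/2}J(A_x)}\,dx,\label{eq:gauss}\\
\int_{S(\V)}n_B\,dS&=\int_B\frac1{J(A_x)}\left(\int_{S(\ker A_x)}|\det H_x|\,dS\right)dx.\label{eq:sphere}
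\end{align}
\end{lemma}

\begin{proof}
Both identities are countably additive in $B$, so we may shrink $U$. We can then choose linear isometries $Q_x:\R^{N-m}\to\ker A_x\subset\V$ depending smoothly on $x$: project a basis of one kernel to the nearby kernels and orthonormalize. Define
\[
\Phi:U\times\R^{N-m}\to\V,\qquad\Phi(x,t)=Q_xt.
\]
A vector $v$ has exactly $n_B(v)$ preimages in $B\times\R^{N-m}$. Differentiating $A_x\Phi(x,t)=0$ and using $Q_x^\dag Q_x=I$, we find, with $v=Q_xt$,
\[
\begin{bmatrix}A_x\\Q_x^\dag\end{bmatrix}D\Phi(x,t)=\begin{bmatrix}-H_x(v)&0\\ \ast&I\end{bmatrix}.
\]
The first factor $T$ satisfies $TT^\dag=\diag(A_xA_x^\dag,I)$. Hence $|\det D\Phi|=|\det H_x(v)|/J(A_x)$, and (\ref{tag:cv}) gives, for every Borel function $\phi\geq0$ on $\V$,
\[
\int_{\V}n_B(v)\phi(v)\,dv=\int_B\frac1{J(A_x)}\left(\int_{\ker A_x}|\det H_x(v)|\,\phi(v)\,dv\right)dx.
\]
For (\ref{eq:gauss}), let $\phi$ be the Gaussian density. For (\ref{eq:sphere}), let it be the indicator of the unit ball. As $n_B$ and $\det H_x$ are homogeneous of degrees $0$ and $m$, the radial integrals on both sides then equal $1/N$.
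\end{proof}

Now let $\V\subset C^\infty(M)$ be ample. The spaces $\K_x^\perp$ form a bundle of rank $m$. Pairing its shape operator with $v\in\K_x$ produces the bilinear form
\[
\Xi_x\cdot v:T_xM\times\K_x^\perp\to\R,\qquad(X,u(x))\mapsto(\partial_Xu,v),
\]
where $u$ is a local section of $\K^\perp$, viewed as a map to $\V$. The determinants of $\Xi_x\cdot v$ and $\Hess_xv$ are taken in orthonormal bases.

\begin{theorem}\label{th:main}
Let $(M,g)$ be a closed Riemannian manifold of dimension $m\geq1$, and let $\V\subset C^\infty(M)$ be an ample space of dimension $N<\infty$ with any inner product. Then
\begin{align}
\mu(M,\V)&=\int_M\frac{\E_{\K_x}|\det\Hess_xv|}{(2\pi)^{m/2}J(\cA_x)}\,dV_g(x)\label{eq:m1}\\
&=\frac1{\sigma_{N-1}}\int_M\frac1{J(\cA_x)}\left(\int_{S(\K_x)}|\det\Hess_xv|\,dS(v)\right)dV_g(x)\label{eq:m2}\\
&=\frac1{\sigma_{N-1}}\int_M\left(\int_{S(\K_x)}|\det\Xi_x\cdot v|\,dS(v)\right)dV_g(x).\label{eq:m3}
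\end{align}
\end{theorem}

\begin{proof}
A nonzero function in $\V$ has a critical point, so some $\K_x\neq0$ and $N>m$. Cut $M$ into finitely many Borel sets, each inside a chart over which $\K^\perp$ has an orthonormal frame $u_1,\dotsc,u_m$. In such a chart write $dV_g=G\,dx$. Each of the following systems $A_xv=0$ says that $x$ is critical for $v$.

For $A_xv=(\partial_iv(x))_i$ we have $J(A_x)=G\,J(\cA_x)$, and $|\det H_x(v)|=G^2|\det\Hess_xv|$ on $\K_x$. Summing (\ref{eq:gauss}) and (\ref{eq:sphere}) over the pieces gives (\ref{eq:m1}) and (\ref{eq:m2}).

For $A_xv=\bigl((u_i(x),v)\bigr)_i$ we have $J(A_x)=1$, and $|\det H_x(v)|=G\,|\det\Xi_x\cdot v|$ on $\K_x$. Now (\ref{eq:sphere}) gives (\ref{eq:m3}).
\end{proof}

\begin{remark}
We did not need to know beforehand that almost every $v$ has finitely many critical points. This follows from the theorem, since the integrands are bounded.
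\end{remark}

\section{Random polynomials on products of spheres}

Let $\cY_n(\ell)$ be the eigenspace of the Laplacian on $S^\ell$, $\ell\geq1$, with eigenvalue $\lambda_n=n(n+\ell-1)$, so that $\V_\nu(\ell)=\bigoplus_{n\leq\nu}\cY_n(\ell)$. We recall two classical facts \cite{Mu}. First, $d_n:=\dim\cY_n(\ell)\sim2n^{\ell-1}/(\ell-1)!$, and therefore $\dim\V_\nu(\ell)\sim2\nu^\ell/\ell!$. Second, an orthonormal basis $(\Psi_a)$ of $\cY_n(\ell)$ satisfies
\[
\sum_a\Psi_a(p)\Psi_a(p')=\frac{d_n}{\sigma_\ell}P_n(p\cdot p'),
\]
where $P_n$ is a polynomial with
\begin{equation}\label{eq:ode}
(1-t^2)P_n''-\ell tP_n'+\lambda_nP_n=0,\qquad P_n(1)=1.
\end{equation}

Fix $m_1,\dotsc,m_L\geq1$ with sum $m$. Let $\xi\in\R^m$ be uniformly distributed in the product of the unit balls of $\R^{m_1},\dotsc,\R^{m_L}$. Let $H$ be the centered Gaussian symmetric $m\times m$ matrix with
\begin{equation}\label{eq:H}
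\E\,H_{ab}H_{cd}=\E\,\xi_a\xi_b\xi_c\xi_d.
\end{equation}

\begin{theorem}\label{th:prod}
Let $M=\prod_jS^{m_j}$, and equip $\V=\bigotimes_j\V_{\nu_j}(m_j)$ with the $L^2$ inner product. As $\min_j\nu_j\to\infty$,
\[
\frac{\mu(M,\V)}{\dim\V}\longrightarrow K:=\frac{\E|\det H|}{(2\pi)^{m/2}}\prod_{j=1}^L\frac{m_j!\,\sigma_{m_j}(m_j+2)^{m_j/2}}{2}>0.
\]
\end{theorem}

\begin{proof}
Consider first one factor $S^\ell$. Up to a constant, the covariance kernel of a Gaussian element of $\V_\nu(\ell)$ is $k(p\cdot p')$, where $k=\sum_{n\leq\nu}d_nP_n/\sum_{n\leq\nu}d_n$. Evaluating (\ref{eq:ode}) and its derivative at $t=1$ gives
\begin{equation}\label{eq:P}
P_n'(1)=\frac{\lambda_n}{\ell},\qquad P_n''(1)=\frac{\lambda_n(\lambda_n-\ell)}{\ell(\ell+2)}.
\end{equation}
The average of $\lambda_n^i$ over $n\leq\nu$, with weights $d_n$, is asymptotic to $\ell\nu^{2i}/(\ell+2i)$. Thus
\[
\frac{k'(1)}{\nu^2}\to\frac1{\ell+2},\qquad\frac{k''(1)}{\nu^4}\to\frac1{(\ell+2)(\ell+4)}.
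\]
These limits are $\E\eta_1^2$ and $\frac13\E\eta_1^4$, for $\eta$ uniform in the unit ball of $\R^\ell$.

Use the chart $p(x)=\bigl(x/\nu,\sqrt{1-|x|^2/\nu^2}\bigr)$. Since $p\cdot p'=1-\frac12|p-p'|^2$, the Taylor polynomial of degree $4$ of $k(p(x)\cdot p(y))$ at the origin is
\[
1-\frac{k'(1)}{2\nu^2}|x-y|^2+\frac{k''(1)}{8\nu^4}|x-y|^4-\frac{k'(1)}{8\nu^4}\bigl(|x|^2-|y|^2\bigr)^2.
\]
It converges to the Taylor polynomial of degree $4$ of $\E e^{i\eta\cdot(x-y)}$.

On $M$ take the product of these charts, each with its own $\nu_j$. Multiplying the inner product by a constant does not change $\mu(M,\V)$, so we may assume that the covariance kernel of $v\in\V$ is the product of the kernels above. Its Taylor polynomial of degree $4$ has no cubic terms and converges to that of $\E e^{i\xi\cdot(x-y)}$. Consequently $\nabla v(0)$ and $\nabla^2v(0)$ are independent, the covariance $C$ of $\nabla v(0)$ tends to $(\E\xi_a\xi_b)$, and the covariance of $\nabla^2v(0)$ tends to (\ref{eq:H}).

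The space $\V$ is ample once all $\nu_j\geq1$, since it contains the coordinate functions. The integrand in (\ref{eq:m1}) is invariant under $\prod_jO(m_j+1)$, hence constant. We evaluate it at the origin of the chart, where $dV_g=\prod_j\nu_j^{-m_j}dx$, in the form (\ref{eq:gauss}). Independence removes the conditioning, and
\begin{equation}\label{eq:exact}
\mu(M,\V)=\frac{\E|\det\nabla^2v(0)|}{(2\pi)^{m/2}\sqrt{\det C}}\prod_j\sigma_{m_j}\nu_j^{m_j}.
\end{equation}
Here $\det C\to\prod_j(m_j+2)^{-m_j}$. The numerator tends to $\E|\det H|$, as one sees by writing a Gaussian vector as the square root of its covariance applied to a standard one. Dividing by $\dim\V\sim\prod_j2\nu_j^{m_j}/m_j!$ gives the limit.

Finally, $\E(\tr BH)^2=\E(\xi\cdot B\xi)^2>0$ for every symmetric $B\neq0$. So $H$ has a density, and $K>0$.
\end{proof}

Taking $L=1$ recovers \cite[Thm.~2.1, Cor.~5.2]{N1}, and $S^1\times S^\ell$ gives \cite[Thm.~5.6]{N1}. When all $m_j=1$ we get $K=(\pi/6)^{L/2}\E|\det3H|$. This is \cite[Thm.~3.2]{N1}, because omitting the constant functions does not affect critical points. The same proof handles a single eigenspace, as in \cite[Thm.~2.3]{N1}.

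\begin{corollary}
For the $L^2$ inner product, $\mu(S^2,\cY_n(2))\sim\frac2{\sqrt3}n^2$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Repeat the argument with $k=P_n$ and $\nu=n$; ampleness holds because $P_n'(1)>0$. By (\ref{eq:P}) the two limits are now $\frac12$ and $\frac18$, which correspond to $\xi$ uniform on the unit circle. With $z=(z_0,z_1,z_2)$ standard Gaussian, (\ref{eq:H}) is satisfied by
\[
H=\frac1{\sqrt8}\begin{bmatrix}\sqrt2z_0+z_1&z_2\\z_2&\sqrt2z_0-z_1\end{bmatrix},\qquad\det H=\frac{3z_0^2-|z|^2}8.
\]
The ratio $z_0/|z|$ is uniform in $[-1,1]$ and independent of $|z|$. Hence $\E|\det H|=\frac38\int_0^1|3s^2-1|\,ds=\frac1{2\sqrt3}$. Insert this and $\sqrt{\det C}\to\frac12$ in (\ref{eq:exact}).
\end{proof}

\begin{remark}\label{rem:error}
On $S^{d_1-1}\times S^{d_2-1}$, with $d_1,d_2\geq3$ and $\nu_1\sim\nu_2^r$, the exponent of $\dim\V$ stated in \cite[Thm.~4.4]{N1} is
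\[
\frac{(d_1-3)r+d_2+1}{(d_1-1)r+d_2-1}.
\]
By Theorem \ref{th:prod} it should be $1$. In the notation of that proof, $\nu_j\sim t^{2\kappa_j}$, and the diagonal matrix $S(t)$ has $d_2-1$ entries equal to $t^{-2(\kappa_1-\kappa_2)}$. Its determinant is evaluated as though there were $d_2$ of them. With the right count the final power of $t$ is $2\kappa_1(d_1-1)+2\kappa_2(d_2-1)$, which is the growth rate of $\dim\V$.
\end{remark}

\section{The variance on the circle}

Let $Z_\nu$ be the number of critical points on $S^1$ of
\[
v(\theta)=\sum_{k=1}^\nu(a_k\cos k\theta+b_k\sin k\theta),
\]
where the $a_k,b_k$ are independent standard Gaussians. Almost surely $Z_\nu\leq2\nu$. Put $s_j=\sum_{k\leq\nu}k^j$ and $w_k=k^2/s_2$. Then $Z_\nu$ counts the zeros, in one period $2\pi\nu$, of the stationary process $X(t)=s_2^{-1/2}v'(t/\nu)$. Its covariance function is
\[
r_\nu(t)=\sum_{k=1}^\nu w_k\cos\frac{kt}\nu,\qquad q_\nu:=-r_\nu''(0)=\frac{s_4}{\nu^2s_2}=\frac{3\nu^2+3\nu-1}{5\nu^2}\in\Bigl[\frac35,1\Bigr].
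\]
By convergence of Riemann sums, $r_\nu$ and each of its derivatives converge pointwise to
\[
r_\infty(t)=3\int_0^1x^2\cos(xt)\,dx
\]
and its derivatives. We have $q_\infty=\frac35$, and $|r_\infty(t)|<1$ for $t\neq0$. For $\nu\leq\infty$ we drop the subscript and define, wherever $|r|<1$,
\[
\alpha=q-\frac{(r')^2}{1-r^2},\qquad\beta=r''+\frac{r(r')^2}{1-r^2},\qquad f=\frac{F(\alpha,\beta)}{\sqrt{1-r^2}}.
\]
Here $F(\alpha,\beta)=\sqrt{\alpha^2-\beta^2}+\beta\arcsin(\beta/\alpha)$ and $F(0,0)=0$, so that $F$ is continuous on the cone $|\beta|\leq\alpha$.

For finite $\nu$, the covariance of $(X'(0),X'(t))$ conditioned on $X(0)=X(t)=0$ is
\begin{equation}\label{eq:cond}
\begin{bmatrix}q&-r''\\-r''&q\end{bmatrix}-\begin{bmatrix}0&-r'\\r'&0\end{bmatrix}\begin{bmatrix}1&r\\r&1\end{bmatrix}^{-1}\begin{bmatrix}0&r'\\-r'&0\end{bmatrix}=\begin{bmatrix}\alpha&-\beta\\-\beta&\alpha\end{bmatrix}.
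\end{equation}
Thus $|\beta|\leq\alpha$, and this passes to the limit. In particular $f$ is well defined, and $f_\nu(t)\to f_\infty(t)$ for $t\neq0$.

\begin{theorem}\label{th:var}
As $\nu\to\infty$ we have $\E Z_\nu\sim2\sqrt{3/5}\,\nu$ and
\[
\frac{\var(Z_\nu)}\nu\longrightarrow\delta_\infty:=\frac2\pi\int_{-\infty}^\infty\Bigl(f_\infty(t)-\frac35\Bigr)dt+2\sqrt{\frac35}.
\]
The integral converges absolutely, and $\delta_\infty\geq92/525$.
\end{theorem}

The proof needs one estimate.

\begin{lemma}\label{lem:dom}
There is an absolute constant $C$ such that, for $20\leq\nu<\infty$ and $0<|t|\leq\pi\nu$,
\[
|r_\nu(t)|<1\quad\text{and}\quad|f_\nu(t)-q_\nu|\leq\frac C{1+t^2}.
\]
\end{lemma}

\begin{proof}
By symmetry we take $t>0$. All implied constants are absolute. We use the bounds $\alpha\leq F\leq\alpha+\beta^2/\alpha\leq2\alpha$ of Lemma \ref{lem:F}.

\smallskip\noindent\textbf{1.} $20\leq t\leq\pi\nu$. A sum of $e^{ikt/\nu}$ over consecutive integers $k$ has modulus at most $1/\sin(t/2\nu)\leq\pi\nu/t$. For $j=0,1,2$, the coefficients $w_k(k/\nu)^j$ increase with $k$ and are at most $3/\nu$. Summation by parts gives
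\[
|r^{(j)}(t)|\leq\frac{3\pi}t\leq\frac12.
\]
Hence $\alpha\geq\frac35-\frac13$, $\alpha=q+O(t^{-2})$, $\beta=O(t^{-1})$ and $(1-r^2)^{-1/2}=1+O(t^{-2})$. It follows that $f=q+O(t^{-2})$.

\smallskip\noindent\textbf{2.} $0<t\leq20$. By Cauchy--Schwarz, and because $\sin x\geq x/2$ on $[0,1]$,
\[
1-r^2\geq\sum_kw_k\sin^2\frac{kt}\nu\geq\frac{t^2}{4\nu^2s_2}\sum_{k\leq\nu/20}k^4\geq ct^2
\]
with an absolute $c>0$. By (\ref{eq:cond}), $\alpha$ is the squared $L^2$ distance from $X'(0)$ to the span of $X(0)$ and $X(t)$. Since $\E X''(s)^2\leq1$,
\[
\sqrt\alpha\leq\Bigl\|\frac{X(t)-X(0)}t-X'(0)\Bigr\|_{L^2}=\Bigl\|\frac1t\int_0^t(t-s)X''(s)\,ds\Bigr\|_{L^2}\leq\frac t2.
\]
So $0\leq f\leq2\alpha/\sqrt{ct^2}=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
Apply (\ref{eq:gauss}) to $A_\theta v=v'(\theta)$ on $(0,2\pi)$; almost surely the endpoint is not a zero. By stationarity $v'(\theta)$ and $v''(\theta)$ are independent, so
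\begin{equation}\label{eq:mean}
\E Z_\nu=2\left(\frac{\E v''(0)^2}{\E v'(0)^2}\right)^{1/2}=2\sqrt{\frac{s_4}{s_2}}=2\nu\sqrt{q_\nu}.
\end{equation}

For $\nu\geq20$, apply (\ref{eq:gauss}) to $A_{(s,t)}v=(X(s),X(t))$ on the pairs of distinct points of $(0,2\pi\nu)$. The number of solutions is almost surely $Z_\nu(Z_\nu-1)$. The Jacobian is $\sqrt{1-r(t-s)^2}$, which is positive by Lemma \ref{lem:dom} and periodicity, and $\det H_{(s,t)}(v)=X'(s)X'(t)$. By (\ref{eq:cond}) and Lemma \ref{lem:F}, the integrand equals $\pi^{-2}f_\nu(t-s)$. Therefore
\[
\E Z_\nu(Z_\nu-1)=\frac{2\nu}\pi\int_{-\pi\nu}^{\pi\nu}f_\nu\,dt,\qquad\frac{\var(Z_\nu)}\nu=\frac2\pi\int_{-\pi\nu}^{\pi\nu}(f_\nu-q_\nu)\,dt+2\sqrt{q_\nu}.
\]
Lemma \ref{lem:dom} and dominated convergence give the limit and the absolute convergence.

For the lower bound, fix $k$ and change the common variance of $a_k$ and $b_k$ to $\tau>0$. The process remains stationary, so the first equality in (\ref{eq:mean}) gives
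\[
\E_\tau Z_\nu=2\left(\frac{s_4+(\tau-1)k^4}{s_2+(\tau-1)k^2}\right)^{1/2}.
\]
The logarithmic derivative at $\tau=1$ of the density of $(a_k,b_k)$ is $Y_k=\frac12(a_k^2+b_k^2)-1$. As $Z_\nu$ is bounded, we may differentiate under the integral sign:
\[
\E(Z_\nu Y_k)=\sqrt{\frac{s_4}{s_2}}\left(\frac{k^4}{s_4}-\frac{k^2}{s_2}\right).
\]
The variables $1,Y_1,\dotsc,Y_\nu$ are orthonormal. By Bessel's inequality,
\[
\frac{\var(Z_\nu)}\nu\geq\frac{s_4}{\nu s_2}\sum_{k=1}^\nu\left(\frac{k^4}{s_4}-\frac{k^2}{s_2}\right)^2\longrightarrow\frac35\int_0^1(5x^4-3x^2)^2dx=\frac{92}{525}.\qedhere
\]
\end{proof}

\begin{remark}
To compare with \cite[Thm.~6.1]{N1}, put $R_\infty=r_\infty/3$ and $\rho_\infty=\beta_\infty/\alpha_\infty$. The two functions called $f_\infty$ then coincide. The quotient makes sense for $t\neq0$: in $L^2([0,1],3x^2dx)$, the number $\alpha_\infty(t)$ is the squared distance from $ix$ to the real span of $1$ and $e^{ixt}$, and these three functions are linearly independent.
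\end{remark}

\appendix

\section{A Gaussian integral}

The following classical computation is included for completeness.

\begin{lemma}\label{lem:F}
If $(W_1,W_2)$ is a centered Gaussian vector with both variances $\alpha$ and covariance $\pm\beta$, then $\E|W_1W_2|=\frac2\pi F(\alpha,\beta)$. For $\alpha>0$ and $|\beta|\leq\alpha$ we have $\alpha\leq F(\alpha,\beta)\leq\alpha+\beta^2/\alpha$.
\end{lemma}

\begin{proof}
The case $\alpha=0$ is trivial. By scaling and a change of sign, assume that $\alpha=1$ and that the covariance is $\beta=\cos\psi\geq0$. Write $W_1=R\cos\varphi$ and $W_2=R\cos(\varphi-\psi)$, where $(R,\varphi)$ are the polar coordinates of a standard Gaussian vector in the plane. Then $W_1W_2=\frac12R^2(\beta+\cos(2\varphi-\psi))$ and $\E R^2=2$, so
\[
\E|W_1W_2|=\frac1\pi\int_{-\pi/2}^{\pi/2}|\beta-\sin\varphi|\,d\varphi=\frac2\pi\Bigl(\sqrt{1-\beta^2}+\beta\arcsin\beta\Bigr).
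\]
The bounds follow from $F(1,0)=1$ and $\partial_\beta F(1,\beta)=\arcsin\beta\in[0,2\beta]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} M. Ancona, T. Letendre: \emph{Zeros of smooth stationary Gaussian processes}, arXiv:2007.03240.

\bibitem{AAL} D. Armentano, J.-M. Aza\"is, J. R. Le\'on: \emph{On a general Kac--Rice formula for the measure of a level set}, arXiv:2304.07424.

\bibitem{BSZ} P. Bleher, B. Shiffman, S. Zelditch: \emph{Universality and scaling of zeros on symplectic manifolds}, in Random Matrix Models and Their Applications, MSRI Publ. 40, Cambridge University Press, 2001, 31--69.

\bibitem{CS} D. Cheng, A. Schwartzman: \emph{Expected number and height distribution of critical points of smooth isotropic Gaussian random fields}, arXiv:1511.06835.

\bibitem{CL} S. S. Chern, R. K. Lashof: \emph{On the total curvature of immersed manifolds}, I, Amer. J. Math. \textbf{79} (1957), 306--318; II, Michigan Math. J. \textbf{5} (1958), 5--12.

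\bibitem{Fe} H. Federer: \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{Ga} L. Gass: \emph{Variance of the number of zeros of dependent Gaussian trigonometric polynomials}, arXiv:2103.08002.

\bibitem{GW} A. Granville, I. Wigman: \emph{The distribution of the zeroes of random trigonometric polynomials}, arXiv:0809.1848.

\bibitem{LR} R. Lachi\`eze-Rey: \emph{Variance linearity for real Gaussian zeros}, arXiv:2006.10341.

\bibitem{Le} T. Letendre: \emph{Expected volume and Euler characteristic of random submanifolds}, arXiv:1408.2107.

\bibitem{MS} D. Marinucci, M. Stecconi: \emph{Second-order Gaussian kinematic formulas for random eigenfunctions}, arXiv:2612.36792.

\bibitem{Mu} C. M\"uller: \emph{Analysis of Spherical Symmetries in Euclidean Spaces}, Springer, 1998.

\bibitem{N1} L. I. Nicolaescu: \emph{Critical sets of random smooth functions on products of spheres}, arXiv:1008.5085.

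\bibitem{N2} L. I. Nicolaescu: \emph{Critical sets of random smooth functions on compact manifolds}, arXiv:1101.5990.

\bibitem{We} H. Weyl: \emph{On the volume of tubes}, Amer. J. Math. \textbf{61} (1939), 461--472.

\end{thebibliography}

\end{document}
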